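\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{Informal}{Theorem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Fact}{Fact}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\LocalMinDist}{\textnormal{\textsc{LocalMinDist}}}
\newcommand{\GapLocalDist}{\textnormal{\textsc{GapLocalDist}}}

\begin{document}
\title{On the approximability of minimum distances of\\ geometrically local stabilizer codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distance of a general stabilizer code is $\NP$-hard to compute or approximate. We determine how much easier the problem becomes for $n$-qubit stabilizer codes that are geometrically local in $D$ dimensions, with fixed interaction range and qubit density. No translation invariance is assumed.

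For $D=2$, we compute the distance $d$ exactly in polynomial time. For every $D>2$, we approximate it in polynomial time within a factor $O(n^{1-2/D})$, and we prove that this exponent is optimal unless $\PP=\NP$: for every small $\epsilon>0$, it is $\NP$-hard to distinguish $d\le n^{1/D+\epsilon}$ from $d\ge n^{1-1/D-\epsilon}$, even for CSS codes. The results hold for non-integer $D$ as well, defined by volume growth in a doubling metric, so the transition occurs exactly at dimension two.

Grigorescu, Jha and Samperton asked whether approximating quantum distance has a square-root barrier, and what happens for the degenerate codes used in hardware. In three dimensions there is a barrier of the following form. A lower bound on the distance of size $\Omega(\sqrt d)$ can always be computed in polynomial time, and one of size $d^{1/2+\epsilon}$ cannot, unless $\PP=\NP$.
\end{abstract}

\section{Introduction}

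The distance of a quantum code determines how many errors it can correct, and anyone who designs a code needs to know it. Kapshikar and Kundu \cite{KK} proved that computing it is $\NP$-hard. Grigorescu, Jha and Samperton \cite{GJS} gave a direct reduction to CSS codes using hypergraph products. Both reductions give an additive gap of order $\sqrt n$, and \cite{GJS} showed that hypergraph products cannot give a larger exponent. This led them to ask whether there is a square-root barrier. They also asked about degenerate codes, since these are the codes that are implemented in practice.

For unrestricted codes, Ostrovsky \cite{Ost} and Kapshikar \cite{Kap} have since obtained a linear additive gap, the latter by a randomized reduction. Both point out that their results do not cover checks of bounded weight. Many codes meant for hardware are more restricted still, because each check acts on qubits that are close together in space. In this paper we determine the exact exponent of approximability for such codes in every dimension.

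\subsection{The Setup}

The input is a list of commuting Pauli checks on $n$ qubits, defining a code with at least one logical qubit and distance $d$. The basic example of a code that is \emph{local in $D$ dimensions} has a bounded number of qubits at each point of $\ZZ^D$ and checks of bounded diameter. Definition \ref{def:layout} also allows periodic boundary conditions, irregular layouts and real values of $D\ge2$. The dimension and the bounds on density and range are fixed constants throughout.

Our starting point is an algorithmic reading of the argument of Bravyi, Poulin and Terhal \cite{BPT}.

\begin{Informal}[Informal]
For stabilizer codes that are local in $D$ dimensions, one can compute in polynomial time a number $\hat d$ with $\hat d\le d\le O(\hat d^{\,D-1})$. It approximates $d$ within a factor $O(n^{1-2/D})$.
\end{Informal}

In the plane one can do better than a constant factor.

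\begin{Informal}[Informal]
The distance of a stabilizer code that is local in two dimensions can be computed exactly in polynomial time. In $D$ dimensions it can be computed in time $2^{O(d^{(D-2)/(D-1)}\log (d+1))}\operatorname{poly}(n)$.
\end{Informal}

Neither algorithm needs to be given the positions of the qubits. The second one applies to arbitrary boundaries, holes, twists and defects. It rests on a structural fact: in two dimensions, the support of every minimum-weight logical operator has bounded treewidth.

Our main result is that the first algorithm is essentially optimal as soon as $D$ exceeds two.

\begin{Informal}[Informal]
For every $D>2$ and every small $\epsilon>0$, it is $\NP$-hard to distinguish $d\le n^{1/D+\epsilon}$ from $d\ge n^{1-1/D-\epsilon}$ for CSS codes that are local in $D$ dimensions, with density and range depending only on $D$.
\end{Informal}

Local codes satisfy $d=O(n^{1-1/D})$ \cite{BT}. The theorem therefore gives the optimal exponent for additive approximation as well as for multiplicative approximation. For example, in three dimensions it is hard to tell whether the distance is about $n^{1/3}$, as in the toric code, or about $n^{2/3}$, the largest value that geometry allows.

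\subsection{Related Work}

\emph{Algorithms.} The distance of a surface code can be found by a shortest-path computation (see \cite[Section 3.4.1]{Bre}). For general quantum LDPC codes, enumerating connected clusters takes time $2^{O(d)}\operatorname{poly}(n)$ \cite{DKP}. Minimum-weight \emph{decoding} is $\NP$-hard already for the two-dimensional color code \cite{WT,GWK}. Our analysis uses the cleaning arguments of \cite{BT,BPT}. In particular, the fact that cubes of side $\Omega(d^{1/(D-1)})$ are correctable, which gives Theorem \ref{thm:approx} on lattices, is from \cite{BPT}. Parameter bounds of this kind were extended to twisted tori in \cite{AGRSZ} and to non-integer dimensions in \cite{LFL}. Deriving separators from the sparsity of an optimal solution is familiar from Euclidean TSP \cite{BBKK}, and our dynamic program is in the style of Dreyfus and Wagner \cite{DW}.

\emph{Hardness.} We reduce from the classical minimum distance problem, for which Hair and Sahai \cite{HS} proved hardness within a factor $m^{1-\epsilon}$ at length $m$. As in \cite{GJS}, we turn a classical code into a CSS code by a product whose effect on the distance is known exactly. Ours is a truncated homological power of a complex built from Reed--Solomon codes. Homological products were studied by Bravyi and Hastings \cite{BH}. Golowich and Guruswami \cite{GG} used them, also with Reed--Solomon factors, to build sparse codes of large distance. The additional requirement here is that the product must carry the distance of an \emph{arbitrary} input code.

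We then apply the layer construction of Williamson and Baspin \cite{WB}. Embeddings of LDPC codes in higher dimensions appear in \cite{Por,LWH,YB,Yuan}, and we follow \cite{YB,Yuan} in describing layers by chain maps. We need inputs with growing check weight, distance bounds in both directions, and a deterministic placement for real $D$, so we give this step in full.

\subsection{Organization}

Section \ref{sec:prelim} fixes the definitions. Theorems \ref{thm:approx} and \ref{thm:exact} are proved in Section \ref{sec:alg}, and Theorem \ref{thm:hard} in Section \ref{sec:hard}. Section \ref{sec:outlook} draws consequences and lists open questions. The appendix contains two known results that we use, on treewidth and on testing tensor codes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Classical codes}

We write $|v|$ for Hamming weight and $d(C)$ for the distance of a linear code $C$.

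\begin{Fact}[{\cite[Theorem 1.6]{HS}}]\label{fact:HS}
For every fixed $0<\zeta<1/2$, given a nonzero binary linear code $C$ of length $m$, it is $\NP$-hard under Karp reductions to distinguish $d(C)\le m^{\zeta}$ from $d(C)\ge m^{1-\zeta}$.
\end{Fact}

The statement in \cite{HS} distinguishes $d(C)\le t$ from $d(C)>m^{1-\zeta}t$ for an input integer $t\ge1$. The form above follows, because the answer is immediate when $C=0$ or $t\ge m^\zeta$.

\subsection{Stabilizer codes and CSS codes}

We ignore phases and write Pauli operators additively. The weight $|P|$ is the number of qubits in $\supp P$. A code is given by commuting \emph{checks}, whose sums are the \emph{stabilizers}. An operator is \emph{logical} if it commutes with every check, and \emph{nontrivial} if in addition it is not a stabilizer. Two logical operators are \emph{equivalent} if their sum is a stabilizer. We assume that a nontrivial logical operator exists, and $d$ is the least weight of one.

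The \emph{connectivity graph} $\Gamma$ joins two qubits if some check acts on both. A set of qubits is \emph{correctable} if it supports no nontrivial logical operator. This can be tested by Gaussian elimination.

\begin{Fact}[\cite{BT,BPT}]\label{fact:clean}
\begin{enumerate}
\item If every component of $\Gamma[A]$ is correctable, then so is $A$. In particular, a nontrivial logical operator of weight $d$ has connected support.
\item If $A$ is correctable and $P$ is logical, then adding to $P$ suitable checks that meet $A$ makes it vanish on $A$.
\end{enumerate}
\end{Fact}

The first part holds because no check meets two components. The second is the cleaning lemma, after discarding the checks that miss $A$.

A CSS code is a complex $K_2\xrightarrow{\partial}K_1\xrightarrow{\partial}K_0$ of $\FF_2$-spaces with bases. The basis vectors, called \emph{cells}, are the $Z$-checks, the qubits and the $X$-checks, respectively. Two cells are \emph{incident}, written $\sigma\sim\sigma'$, if one occurs in the boundary of the other. A \emph{cycle} is an element of $K_1$ killed by $\partial$, and it is nontrivial if it is not in $\partial K_2$. A \emph{cocycle} is a linear functional on $K_1$ that vanishes on $\partial K_2$, and it is nontrivial if it is nonzero on some cycle. The least weights of a nontrivial cycle and cocycle are $d_Z$ and $d_X$, and $d=\min\{d_X,d_Z\}$.

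\subsection{Local codes and their distance problems}

\begin{Definition}\label{def:layout}
Let $D\ge2$ and $\kappa\ge1$ be real. A list of checks is \emph{$(D,\kappa)$-local} if there is a pseudometric on the qubits such that the following hold for the closed balls $B(x,r)$ centered at qubits and for all $r\ge1$.
\begin{enumerate}
\item The support of each check has diameter at most $1$.
\item Each ball of radius $r$ contains at most $\kappa r^D$ qubits.
\item Each ball of radius $2r$ is covered by at most $\kappa$ balls of radius $r$.
\end{enumerate}
\end{Definition}

A code on $\ZZ^D$ with bounded density and range is $(D,\kappa)$-local for a constant $\kappa$, using a rescaled $\ell_\infty$ metric. For the third condition, note that a ball of radius $2r$ contains at most $4^D$ points at pairwise distances greater than $r$, and take a maximal set of such qubits as centers. The same holds on any quotient of $\ZZ^D$, by lifting balls to $\ZZ^D$.

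\begin{quote}
\underline{Local Minimum Distance Decision Problem ($\LocalMinDist_{D,\kappa}$)}

\textbf{Instance:} Commuting checks on $n$ qubits and a positive integer $t\le n$.

\textbf{Promise:} The checks are $(D,\kappa)$-local.

\textbf{Output:} YES if $d\le t$. NO otherwise.
\end{quote}

\begin{quote}
\underline{Local Minimum Distance Problem with Exponents $a<b$ ($\GapLocalDist_{D,\kappa}^{a,b}$)}

\textbf{Instance:} Commuting checks on $n$ qubits.

\textbf{Promise:} The checks are $(D,\kappa)$-local, and either $d\le n^a$ or $d\ge n^b$.

\textbf{Output:} YES if $d\le n^a$. NO if $d\ge n^b$.
\end{quote}

\section{Algorithms for distances of local codes}\label{sec:alg}

In this section the code is $(D,\kappa)$-local, all implied constants depend only on $D$ and $\kappa$, and
\[\mu=\frac{D-2}{D-1}.\]
We first discard checks until the remaining ones are independent. The checks acting on a qubit $x$ are supported in $B(x,1)$, so there are now at most $2\kappa$ of them.

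\subsection{Minimum-weight logical operators are thin}

We use a standard random partition of a doubling metric (compare \cite{GKL}).

\begin{Lemma}\label{lem:partition}
For every set $U$ of qubits and every $r\ge1$, there is a set $S\subseteq U$ with $|S|\le16\kappa^3|U|/r$ such that every component of $\Gamma[U\setminus S]$ has diameter less than $r$ in the pseudometric.
\end{Lemma}

\begin{proof}
If $r<16$, take $S=U$. Otherwise choose a maximal set of qubits at pairwise distances greater than $r/8$, and call them centers. Pick $r'$ uniformly from $[r/8,r/4]$. Let $S$ consist of the qubits of $U$ whose distance from some center lies in $(r',r'+1]$.

Only centers in $B(x,r/2)$ can put $x$ in $S$. This ball is covered by at most $\kappa^3$ balls of radius $r/16$, each containing at most one center. Each center puts $x$ in $S$ with probability at most $8/r$. Hence $|S|\le8\kappa^3|U|/r$ for some $r'$.

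By maximality, each qubit lies in $B(y,r')$ for some center $y$. A path in $\Gamma[U\setminus S]$ cannot leave this ball, since its steps have length at most $1$. So every component has diameter at most $r/2$.
\end{proof}

Let $\rho_0$ be the least diameter of the support of a nontrivial logical operator, and let $\rho=\max\{1,\rho_0\}$.

\begin{Lemma}\label{lem:thin}
There is a constant $c$ such that:
\begin{enumerate}
\item $d\le c\rho^{D-1}$;
\item $d\le cn^{1-1/D}$;
\item if $T$ is the support of a nontrivial logical operator of weight $d$, then $|T\cap B(x,r)|\le cr^{D-1}$ for all $x$ and all $r\ge1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
If $\rho_0<1$, then $d\le\kappa$ and all three claims hold. Assume that $\rho=\rho_0$, so that every set of diameter less than $\rho$ is correctable. By Lemma \ref{lem:partition} and Fact \ref{fact:clean}, every set $U$ then has a subset $S_U$ of size $O(|U|/\rho)$ such that $U\setminus S_U$ is correctable.

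Let $P$ be logical, let $x$ be a qubit, and let $r\ge1$. The shells $B(x,r+j+1)\setminus B(x,r+j)$ for integers $0\le j<\lceil r\rceil$ are disjoint and lie in $B(x,3r)$. Choose $j$ so that the shell has $O(r^{D-1})$ qubits, and put $U=B(x,r+j)$. Clean $P$ off $U\setminus S_U$. This changes $P$ only on $U$ and on the shell, and gives an equivalent operator $P'$ with
\begin{equation}\label{eq:deform}
|P'|\le|\supp P\setminus B(x,r)|+O\bigl(r^{D-1}+r^D/\rho\bigr).
\end{equation}

For the first claim, apply \eqref{eq:deform} to a nontrivial $P$ of diameter $\rho$, with $x\in\supp P$ and $r=\rho$.

For the second, take $U$ to be the set of all qubits. Cleaning gives $d\le|S_U|=O(n/\rho)$. Together with the first claim, this gives $d^D=d\cdot d^{D-1}=O(n^{D-1})$.

For the third, let $P$ be the given operator. If $r\le\rho$, then \eqref{eq:deform} and $|P'|\ge|P|$ give $|T\cap B(x,r)|=O(r^{D-1})$. If $r>\rho$, the first claim already bounds $|T|$.
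\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

\begin{Theorem}\label{thm:approx}
There is a deterministic polynomial-time algorithm which, given $(D,\kappa)$-local checks, returns an integer $\hat d$ with
\[\hat d\le d\le O(\hat d^{\,D-1})\qquad\text{and}\qquad d/\hat d=O(d^{\mu})=O(n^{1-2/D}).\]
\end{Theorem}

\begin{proof}
Return the least integer $\hat d\ge1$ such that some ball of radius $\hat d$ in the graph $\Gamma$ is not correctable. A minimum-weight nontrivial logical operator has connected support, so $\hat d\le d$. A graph ball of radius $\hat d$ has diameter at most $2\hat d$ in the pseudometric, so $\rho\le2\hat d$. Lemma \ref{lem:thin} now gives $d=O(\hat d^{\,D-1})$, and hence $d/\hat d=O(d^\mu)$. Finally, $d=O(n^{1-1/D})$ and $(1-1/D)\mu=1-2/D$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

The \emph{syndrome} of an operator is the set of checks with which it anticommutes. We show that a minimum-weight logical operator can be assembled from single qubits so that every intermediate piece has a small syndrome.

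\begin{Lemma}\label{lem:assemble}
Let $P$ be a nontrivial logical operator of weight $d$, with support $T$. Then $\Gamma[T]$ has treewidth $O(d^\mu)$. Moreover, $T$ can be built from its singletons by repeatedly merging two disjoint sets, so that $P|_A$ has syndrome of size $O(d^\mu)$ for every set $A$ that occurs.
\end{Lemma}

\begin{proof}
Let $U\subseteq T$, and define $r$ by $cr^{D-1}=|U|/2$, with $c$ from Lemma \ref{lem:thin}. If $r<1$, then $|U|<2c$ and we delete all of $U$. Otherwise Lemma \ref{lem:partition} deletes $O(|U|/r)=O(|U|^\mu)$ qubits and leaves components of diameter less than $r$. Each of them has at most $|U|/2$ qubits by Lemma \ref{lem:thin}. By Fact \ref{fact:DN}, the graph $\Gamma[T]$ has a tree decomposition with bags of size $O(d^\mu)$.

Root the decomposition and assign each qubit to the highest node whose bag contains it. Work from the leaves to the root. At a node $\nu$, merge one at a time the sets built at its children and the singletons assigned to $\nu$. Let $A$ be a set formed at $\nu$.

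We claim that every edge between $A$ and $T\setminus A$ has an end in the bag of $\nu$. Suppose $x\in A$ is not in this bag. Then all bags containing $x$ lie in the subtree of a child that has been merged into $A$. A neighbor of $x$ shares one of these bags. It is therefore either assigned within that subtree, and so lies in $A$, or belongs to the bag of $\nu$.

A check that anticommutes with $P|_A$ also anticommutes with $P|_{T\setminus A}$. It meets both sets, so by the claim it meets the bag of $\nu$. Each qubit lies in at most $2\kappa$ checks, and the bound follows.
\end{proof}

\begin{Theorem}\label{thm:exact}
For fixed $D\ge2$ and $\kappa$, the problem $\LocalMinDist_{D,\kappa}$ can be solved deterministically in time $2^{O(t^\mu\log(t+1))}\operatorname{poly}(n)$, and a minimum-weight nontrivial logical operator can be found in time $2^{O(d^\mu\log(d+1))}\operatorname{poly}(n)$. For $D=2$, both running times are polynomial.
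\end{Theorem}

\begin{proof}
Compute a basis of the space of logical operators. A logical operator is nontrivial exactly when it anticommutes with some member $\bar P$ of this basis. We run the following procedure for each $\bar P$ and each qubit $x$.

Consider operators supported in the ball of radius $t$ around $x$ in $\Gamma$. This ball has at most $\kappa t^D$ qubits and meets at most $2\kappa^2t^D$ checks. The \emph{signature} of an operator is its syndrome together with a bit that records whether it anticommutes with $\bar P$. Signatures are additive. Call a signature \emph{admissible} if its syndrome has size at most $c't^\mu$, where $c'$ is at least $2\kappa$ and at least the constant in the syndrome bound of Lemma \ref{lem:assemble}. There are $2^{O(t^\mu\log(t+1))}$ admissible signatures.

Keep a table holding the lightest operator found so far with each admissible signature. Initialize it with the identity and the single-qubit operators. In each of $t$ rounds, form the sums of all pairs of entries and update the table with those whose signatures are admissible. Accept if the final table has an operator of weight at most $t$ with empty syndrome and bit $1$.

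If some run accepts, it has found a nontrivial logical operator of weight at most $t$. Conversely, suppose $d\le t$, and let $P$ and $T$ be as in Lemma \ref{lem:assemble}. Consider a run in which $x\in T$ and $\bar P$ anticommutes with $P$. Since $T$ is connected, it lies in the ball. Every piece $P|_A$ in the lemma has an admissible signature. By induction, if $A$ is built in $j$ levels of merging, then after $j$ rounds the entry for this signature has weight at most $|A|$. There are fewer than $t$ merges, so the run accepts.

To find a minimum-weight operator, try $t=1,2,\dots$ in turn. When $D=2$ we have $\mu=0$, and the table has size $(t+1)^{O(1)}$.
\end{proof}

\section{Hardness above two dimensions}\label{sec:hard}

The reduction has three steps. We turn the classical code into a CSS code whose checks are sparse and act along lines of a grid. We replace each cell of this code by a sheet of side $R$, which multiplies both distances by roughly $R$. Finally, we use the grid structure to place the sheets in space.

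\subsection{A sparse CSS code from a classical code}

\begin{Lemma}\label{lem:sparse}
Fix $s\ge3$. Let $C$ be a nonzero binary linear code of length $m$, and let $M$ be the power of two with $4m\le M<8m$. In polynomial time one can construct a CSS code $K$ with at least $M^s$ qubits such that
\[d_X(K)=d(C)^s\qquad\text{and}\qquad d_Z(K)=\Omega_s(M^{s-2}).\]
Each cell is determined by one of $O_s(\log M)$ \emph{types} together with an \emph{address} in $\{0,\dots,M-1\}^s$. The addresses of incident cells differ in at most one coordinate.
\end{Lemma}

\begin{proof}
We work over $F=\FF_M$, counting weights in symbols of $F$, and pass to bits at the end. Put $\delta=d(C)$. Index the coordinates of $C$ by a subset $I\subset F$. The $F$-span $C_F$ of $C$ also has distance $\delta$, as one sees by expanding its words in a binary basis of $F$.

\emph{Construction.} Let $E\subseteq F^M$ be the Reed--Solomon code of polynomials of degree less than $2m$, evaluated on all of $F$. Its distance exceeds $M/2$. Let
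\[E'=\Bigl\{f\in E:\ \sum_{i\in I}c_if(i)=0\text{ for all }c\in C\Bigr\}.\]
Choose a complex $A_2\xrightarrow{G}A_1\xrightarrow{H}A_0$ of coordinate spaces with $A_1=F^M$, where $G$ is injective with image $E'$ and $H$ is surjective with kernel $E$. Each space has dimension at most $M$.

The $s$-th tensor power of this complex has one summand for each word in $\{0,1,2\}^s$. Its differential is $\partial=\sum_i(G_i+H_i)$, where a subscript $i$ means that the map acts on the $i$-th factor. No signs are needed in characteristic two. The words with \emph{at most one letter $2$} span a subcomplex. Let $K_2,K_1,K_0$ be its parts with letter sums $s+1,s,s-1$.

Thus an element of $K_2$ is a tuple $(u_i)$, where $u_i$ has the letter $2$ in position $i$ and ones elsewhere. An element of $K_1$ is a pair $(z,y)$. Here $z\in A_1^{\otimes s}$, and $y=(y_{ij})_{i\ne j}$, where $y_{ij}$ has a $2$ in position $i$, a $0$ in position $j$, and ones elsewhere. We have
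\begin{equation}\label{eq:boundary}
\partial(u_i)=\Bigl(\sum_iG_iu_i,\ (H_ju_i)_{i\ne j}\Bigr).
\end{equation}
The pair $(z,y)$ is a cycle exactly when
\begin{equation}\label{eq:cycle}
H_ly_{ij}=H_jy_{il}\quad(i,j,l\text{ distinct}),\qquad H_jz=\sum_{i\ne j}G_iy_{ij}\quad(\text{all }j).
\end{equation}

\emph{The $Z$-distance.} Let $(z,y)$ be a cycle. Since $H$ is surjective, the K\"unneth formula shows that $(A_1\to A_0)^{\otimes(s-1)}$ has homology only in its top degree. So the first set of equations in \eqref{eq:cycle} gives, for each $i$, an element $u_i$ with $H_ju_i=y_{ij}$ for all $j\ne i$.

Fixing the $A_2$-coordinate of $u_i$ gives an $(s-1)$-dimensional array. We may add any word of $E^{\otimes(s-1)}$ to this array without changing any $H_ju_i$. Each axis-parallel line on which the array is not in $E$ accounts for a separate nonzero entry of $y$. By Lemma \ref{lem:test}, we can therefore choose the $u_i$ so that $\sum_i|u_i|=O_s(M|y|)$.

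Adding \eqref{eq:boundary} to $(z,y)$ gives a cycle $(f,0)$ with $|f|\le|z|+O_s(M^2|y|)$. By \eqref{eq:cycle}, $f\in E^{\otimes s}$. If $(z,y)$ is nontrivial, then $f\ne0$, so $|f|\ge(M/2)^s$. Hence $|z|+|y|=\Omega_s(M^{s-2})$.

\emph{The $X$-distance.} Take a nontrivial cocycle, and let $x$ be its component on $A_1^{\otimes s}$. We have just seen that every cycle is equivalent to some $(f,0)$ with $f\in E^{\otimes s}$. So the functional $f\mapsto\langle x,f\rangle$ is nonzero on $E^{\otimes s}$. It vanishes on each subspace $E\otimes\dots\otimes E'\otimes\dots\otimes E$, because for such $f$ the pair $(f,0)$ is a boundary by \eqref{eq:boundary}. It therefore factors through $(E/E')^{\otimes s}$. The dual of $E/E'$ is $C_F$, so there is a nonzero $c\in C_F^{\otimes s}$ with
\begin{equation}\label{eq:pairing}
\langle x,f\rangle=\sum_{a\in I^s}c(a)f(a)\qquad\text{for all }f\in E^{\otimes s}.
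\end{equation}

Suppose that $|x|<\delta^s$. By counting coefficients, there is a nonzero polynomial $p$ in $s$ variables, of degree less than $\delta$ in each, that vanishes on $\supp x$. There is also a point $a\in I^s$ with $c(a)p(a)\ne0$. Indeed, at least $\delta$ values of the last coordinate give a nonzero slice of $c$, and such a slice lies in $C_F^{\otimes(s-1)}$. Fewer than $\delta$ values make $p$ the zero polynomial. Choose a value that leaves both nonzero, and continue with the other coordinates.

Let $e_a$ be the polynomial of individual degrees less than $m$ that is $1$ at $a$ and $0$ on the rest of $I^s$. Then $f=pe_a$ lies in $E^{\otimes s}$, since $\delta\le m$. The left side of \eqref{eq:pairing} is zero and the right side is $c(a)p(a)$, a contradiction. Thus $|x|\ge\delta^s$.

Conversely, let $c_0\in C$ have weight $\delta$, and extend it by zero outside $I$. Then $(c_0^{\otimes s},0)$ vanishes on \eqref{eq:boundary} by the definition of $E'$. It is nonzero on the cycle $(e_a,0)$ for any $a$ in its support. So it is a nontrivial cocycle of weight $\delta^s$.

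\emph{Passing to bits.} Expand each coordinate in a fixed binary basis of $F$. This does not decrease the weight of a cycle. Every binary functional is the trace of a unique $F$-linear functional. The two involve the same $F$-coordinates and vanish on the same $F$-subspaces, so the lower bound for cocycles also persists. Composing the functional $(c_0^{\otimes s},0)$ with one binary coordinate map $F\to\FF_2$ gives a nontrivial cocycle on exactly $\delta^s$ bits, because $c_0$ is binary.

The type of a cell is its word in $\{0,1,2\}^s$ together with its basis element of $F$. Its address lists its coordinates in the $s$ factors. The maps $G_i$ and $H_i$ change only the $i$-th entry of the address.
\end{proof}

\subsection{Replacing cells by layers}

Let $K$ be any CSS code with a logical qubit in which each cell is incident with at most $w$ others, where $w\ge1$. We write $z,q,x$ for its $Z$-checks, qubits and $X$-checks. Fix an integer $R\ge2$ and an arbitrary \emph{height} $h(\sigma)\in\{0,\dots,R-1\}$ for each cell $\sigma$. We describe the layer code $K'$ of \cite{WB} for these data.

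Consider the path with vertices $0,\dots,R-1$. Let $\alpha,\beta,\gamma$ range over its vertices and edges. On their binary span, let $\mathsf b$ send each edge to the sum of its ends and each vertex to zero. The cells of $K'$ form one \emph{layer} for each cell of $K$, with an internal differential $\partial_0$ as follows. Brackets are extended linearly, and $\dim$ is $0$ for a vertex and $1$ for an edge.
\[
\begin{array}{c|c|c|c}
\text{cell}&\text{degree}&\partial_0&\text{base point}\\\hline
{[z;\alpha,\beta]}&2-\dim\alpha-\dim\beta&[z;\mathsf b^T\alpha,\beta]+[z;\alpha,\mathsf b^T\beta]&(\alpha,\beta,h(z))\\
{[q;\alpha,\gamma]}&1-\dim\alpha+\dim\gamma&[q;\mathsf b^T\alpha,\gamma]+[q;\alpha,\mathsf b\gamma]&(\alpha,h(q),\gamma)\\
{[x;\beta,\gamma]}&\dim\beta+\dim\gamma&[x;\mathsf b\beta,\gamma]+[x;\beta,\mathsf b\gamma]&(h(x),\beta,\gamma)
\end{array}
\]
In a base point, an edge stands for its smaller end. Each layer has at most two qubits, that is, cells of degree one, at each base point.

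Any checks $z$ and $x$ share an even number of qubits. Let $J_{zx}$ be the set of edges $\{i,i+1\}$ such that an odd number of these qubits have height at most $i$. For each edge of $J_{zx}$, let $\eta_{zx}$ send $i\mapsto\{i,i+1\}$ and $\{i,i+1\}\mapsto i+1$. Let it send all other vertices and edges to zero. The layers are coupled by three maps of degree $-1$, each zero on the other kinds of layers:
\begin{align*}
f[z;\alpha,\beta]&=\sum_{q\sim z,\ h(q)=\beta}[q;\alpha,h(z)],\\
g[q;\alpha,\gamma]&=\sum_{x\sim q,\ h(x)=\alpha}[x;h(q),\gamma],\\
\eta[z;\alpha,\beta]&=\sum_{x:\ h(x)=\alpha}[x;\eta_{zx}\beta,h(z)].
\end{align*}
A height is a vertex, so it never equals an edge. The differential of $K'$ is $\partial'=\partial_0+f+g+\eta$.

\begin{Lemma}\label{lem:layer}
We have $(\partial')^2=0$, and
\[\frac Rw\,d_Z(K)\le d_Z(K')\le(w+1)R\,d_Z(K).\]
The same inequalities hold for $d_X$.
\end{Lemma}

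\begin{proof}
The maps $f$ and $g$ commute with $\partial_0$, because $\mathsf b$ kills vertices and the image of $\mathsf b^T$ is spanned by edges. It remains to check that $gf=\partial_0\eta+\eta\partial_0$. A single edge of $J_{zx}$ contributes to $\mathsf b\eta_{zx}+\eta_{zx}\mathsf b^T$ the coordinate projection onto its two ends. Summing over $J_{zx}$, we see that this operator kills edges and multiplies each vertex by the number of common qubits of $z$ and $x$ at that height. This is the required identity.

By the K\"unneth formula, the homology of each layer under $\partial_0$ is one-dimensional. For a $z$-layer it lies in degree two and is generated by the sum $\mathbf 1_z$ of all cells of that degree. For an $x$-layer it lies in degree zero. For a $q$-layer it lies in degree one and is generated by any row $\sum_u[q;u,j]$. Here and below, $u$ and $j$ denote vertices.

\emph{Cycles that avoid the $z$-layers.} Split a cycle of $K'$ by kind of layer as $c=c_Z+c_Q+c_X$, and first suppose $c_Z=0$. Then $\partial_0c_Q=0$. The class of $c_Q$ in layer $q$ is
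\[y(q)=\sum_jc[q;u,j],\]
for any choice of $u$, where $c[\,\cdot\,]$ denotes a coefficient. Summing the coefficients of the equation $gc_Q=\partial_0c_X$ over layer $x$ gives $\sum_{q\sim x}y(q)=0$. So $y$ is a cycle of $K$.

We claim that $c$ is a boundary if and only if $y$ is. If $c=\partial'U$, then $\partial_0U_Z=0$, so $U_Z=\sum_{z\in\omega}\mathbf 1_z$ for some set $\omega$. The class of $f\mathbf 1_z$ is $\partial z$, so $y=\partial\omega$. Conversely, if $y=\partial\omega$, then adding $\sum_{z\in\omega}\partial'\mathbf 1_z$ to $c$ makes $y$ zero and keeps $c_Z$ zero. Adding the boundary of a chain in the $q$-layers then removes $c_Q$. What remains is a cycle of degree one in the $x$-layers, which is a boundary.

\emph{Upper bound.} Given a nontrivial cycle $y$ of $K$, put $c_Q=\sum_{q\in y}\sum_u[q;u,0]$. In each $x$-layer, $gc_Q$ is a sum of an even number of cells $[x;j,0]$, and so is the boundary of fewer than $R$ cells. At most $w|y|$ such layers are involved. This extends $c_Q$ to a nontrivial cycle of weight at most $(w+1)R|y|$.

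\emph{Lower bound.} Let $c$ be any nontrivial cycle of $K'$. Since $\partial_0c_Z=0$, we have $c_Z=\partial_0U$ for a chain $U$ in the $z$-layers. The cycle $c+\partial'U$ avoids these layers and gives a nontrivial cycle $y$ of $K$. For each vertex $u$, add to $y$ the boundary of $\sum_zU[z;u,0]\,z$. The result is a nontrivial cycle $y_u$ with
\[y_u(q)=\sum_jc[q;u,j]+\sum_{z\sim q}\bigl(U[z;u,h(q)]+U[z;u,0]\bigr).\]
A check $z$ contributes to the second sum only if $c$ contains a cell $[z;u,\beta]$, and then it contributes for at most $w$ qubits $q$. So $c$ has at least $|y_u|/w\ge d_Z(K)/w$ cells of the forms $[q;u,j]$ and $[z;u,\beta]$. These sets of cells are disjoint for the $R$ values of $u$.

Finally, transposing $\partial_0$, $f$ and $g$ gives maps of the same form for the transpose of $K$, with the first and third axes exchanged. The distance bounds used only that $\eta$ maps $z$-layers to $x$-layers and that $(\partial')^2=0$. They therefore apply to $d_X$ as well.
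\end{proof}

\subsection{Placing the layers}

Let $D>2$ be rational, let $k=\lceil D\rceil-2$, and let $s\ge3$ be a multiple of $k$. We apply the layer construction to the code $K$ of Lemma \ref{lem:sparse}, for which we can take $w=O_s(M\log M)$.

When $D=3$, one can give all cells different heights and put each qubit at its base point. In higher dimensions many layers must share a height. We separate them in the extra coordinates and bend them so that they meet their neighbors. Layers of the same kind and height will be bent in exactly the same way, so they cannot collide.

\begin{Lemma}\label{lem:place}
In polynomial time one can choose $R$, the heights, and positions in $\ZZ^{\lceil D\rceil}$ for the $n$ qubits of $K'$, so that the following hold.
\begin{enumerate}
\item Each lattice point holds at most $6$ qubits, and each check has $\ell_\infty$ diameter at most $16$.
\item Each $\ell_\infty$ ball of radius $r\ge1$ holds at most $54\cdot3^kr^D$ qubits.
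\item If $m$ is large in terms of $s$ and $D$, then $R=M^{s/(D-2)+O(1)}$ and $n=M^{sD/(D-2)+O(1)}$. The terms $O(1)$ are bounded in terms of $D$ alone.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Colors and heights.} Put $L=M^{s/k}$. Split each address into $k$ blocks of equal length and read each block as an integer in base $M$. This gives an offset $o(\sigma)\in\{0,\dots,L-1\}$ and a vector $v(\sigma)\in\{0,\dots,L-1\}^{k-1}$.

For incident cells, $v(\sigma)-v(\sigma')$ lies in a set $\Delta$ of $O_s(M)$ vectors, namely the changes that can result from altering one digit. This set is symmetric and contains $0$, and its entries have absolute value less than $L$. Write $\Delta_j$ for the set of sums of $j$ elements of $\Delta$.

Choose a prime $\pi$ such that no nonzero vector of $\Delta_6$ vanishes modulo $\pi$. There are $O_s(M^6)$ such vectors, and each excludes $O_s(\log M)$ primes. By Chebyshev's estimate, a search finds $\pi=O_s(M^7)$. The \emph{color} of $\sigma$ consists of its type and the residue $v(\sigma)\bmod\pi$. Number all possible colors from $0$ to $\chi-1$, where $\chi=O_s(M^{7k})$. Put
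\[\Lambda=2L\chi,\qquad\lambda=\bigl\lceil\Lambda^{k/(D-2)-1}\bigr\rceil,\qquad R=\lambda\Lambda,\qquad h(\sigma)=\lambda\bigl(2L\col(\sigma)+o(\sigma)\bigr).\]
For integer $D$ we have $\lambda=1$. In all cases, $\Lambda^k\le R^{D-2}\le2^{D-2}\Lambda^k$. The heights of color $i$ lie in the interval $[2\lambda Li,\,2\lambda Li+\lambda L]$, which we call \emph{slab $i$}.

\emph{Displacements.} Consider an ordered triple of colors, one for each of the kinds $X,Q,Z$. Call two kinds $Y,Y'$ \emph{linked} if the residue in the color for $Y$, minus that for $Y'$, is congruent to some $e_{YY'}\in\Delta_2$. This vector is unique by the choice of $\pi$. If all three pairs are linked, then $e_{XQ}+e_{QZ}+e_{ZX}$ lies in $\Delta_6$ and vanishes modulo $\pi$, so it is zero. We can therefore choose $\theta_X,\theta_Q,\theta_Z\in\Delta_4$, depending only on the triple of colors, with
\begin{equation}\label{eq:theta}
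\theta_{Y'}-\theta_Y=e_{YY'}\qquad\text{for every linked pair.}
\end{equation}

Let $\psi_0,\dots,\psi_{\chi-1}$ be the partition of unity on $[0,R]$ in which $\psi_i=1$ on slab $i$, all functions are linear between consecutive slabs, and all are constant after the last slab. For a base point $\xi=(\xi_1,\xi_2,\xi_3)$ define
\[\Theta_Y(\xi)=\Bigl\lfloor\lambda\sum_{i,j,l}\psi_i(\xi_1)\psi_j(\xi_2)\psi_l(\xi_3)\,\theta_Y(i,j,l)\Bigr\rfloor\in\ZZ^{k-1},\]
with the floor taken in each coordinate. A cell with base point $\xi$, in a layer $\sigma$ of kind $Y$, is placed at
\begin{equation}\label{eq:position}
\bigl(\xi,\ \lambda v(\sigma)+\Theta_Y(\xi)\bigr)\in\ZZ^{k+2}.
\end{equation}

\emph{Range.} The entries of $\theta_Y$ are at most $4L$ in absolute value, and consecutive slabs are $\lambda L$ apart. A unit step in one coordinate of $\xi$ thus changes each entry of $\Theta_Y$ by at most $8$.

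Suppose $f$, $g$ or $\eta$ couples layers $\sigma$ and $\sigma'$, of kinds $Y$ and $Y'$. Then these cells of $K$ are incident or share a qubit, so $v(\sigma)-v(\sigma')\in\Delta_2$. The coupled cells have base points on the line where the two relevant coordinates equal $h(\sigma)$ and $h(\sigma')$. On this line, only triples with the colors of $\sigma$ and $\sigma'$ in those positions contribute to $\Theta$. For each such triple, $Y$ and $Y'$ are linked with $e_{YY'}=v(\sigma)-v(\sigma')$. By \eqref{eq:theta}, $\Theta_{Y'}-\Theta_Y=\lambda(v(\sigma)-v(\sigma'))$ on the line, both before and after taking floors. So \eqref{eq:position} gives the same position for the two layers there.

Incident cells of $K'$ have base points that are equal or one unit step apart. Their positions are thus within distance $8$, and each check has diameter at most $16$.

\emph{Density and growth.} A position and a kind determine $h(\sigma)$, and hence the type and offset of $\sigma$. By \eqref{eq:position} they also determine $v(\sigma)$, and so they determine $\sigma$. Each lattice point therefore holds at most $3\cdot2$ qubits.

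In a ball of radius $r$, and for a fixed kind, there are at most $(2r+1)^2(2r/\lambda+1)$ base points, since heights are multiples of $\lambda$. Over each of them there are at most $(2r/\lambda+1)^{k-1}$ choices of $v(\sigma)$. The ball thus holds at most
\[54\cdot3^kr^2\max\{1,r/\lambda\}^k\]
qubits. For $r\le R$ we have $r^{k-(D-2)}\le R^{k-(D-2)}\le\lambda^k$, which gives the second claim. For $r>R$, use the fact that there are at most $\chi L^k\le\Lambda^k$ layers, so $n\le2R^2\Lambda^k\le2R^D$.

For the third claim, $\Lambda^k=(2\chi)^kM^s=M^{s+O(1)}$ for large $m$. This gives the estimate for $R$. The estimate for $n$ follows from $R^2M^s\le n\le2R^2\Lambda^k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

\begin{Theorem}\label{thm:hard}
For every real $D>2$ there is a constant $\kappa$ such that, for every $0<\epsilon<\frac12-\frac1D$, the problem $\GapLocalDist_{D,\kappa}^{a,b}$ with
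\[a=\frac1D+\epsilon,\qquad b=1-\frac1D-\epsilon\]
is $\NP$-hard under Karp reductions. This holds for degenerate CSS codes whose layout is supplied. For integer $D$, the codes lie in $\ZZ^D$, with at most $6$ qubits per point and checks of $\ell_\infty$ diameter at most $16$.
\end{Theorem}

\begin{proof}
First let $D$ be rational. Take an instance $C$ of Fact \ref{fact:HS} with $\zeta=\epsilon/2$. We may assume that $m$ is large, since instances of bounded length can be solved directly. Apply Lemmas \ref{lem:sparse}, \ref{lem:layer} and \ref{lem:place} with a large constant $s$. This takes polynomial time. After dividing the $\ell_\infty$ metric by $16$, the code $K'$ is $(D,\kappa)$-local for a $\kappa$ that depends only on $\lceil D\rceil$.

By Lemma \ref{lem:place}, with implied constants depending only on $D$,
\[R=n^{1/D\pm O(1/s)},\qquad m^s=n^{1-2/D\pm O(1/s)},\qquad M,w\le n^{O(1/s)}.\]
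If $d(C)\le m^\zeta$, then
\[d(K')\le(w+1)R\,m^{\zeta s}\le n^{1/D+\zeta+O(1/s)}.\]
If $d(C)\ge m^{1-\zeta}$, then
\[d(K')\ge\frac Rw\min\bigl\{m^{(1-\zeta)s},\ \Omega_s(M^{s-2})\bigr\}\ge n^{1-1/D-\zeta-O(1/s)}.\]
Choose $s$ so that the terms $O(1/s)$ are at most $\epsilon/2$. In both cases $d(K')\ge R/w$, which tends to infinity with $m$ when $s$ is large. The checks have bounded weight, so $K'$ is degenerate.

For irrational $D$, use the result with $\epsilon/2$ and a sufficiently close rational $D'<D$ with the same ceiling. Every $(D',\kappa)$-local code is $(D,\kappa)$-local.
\end{proof}

\section{Discussion and outlook}\label{sec:outlook}

\subsection{Where is the square-root barrier?}

Theorems \ref{thm:approx} and \ref{thm:hard} classify the gap problem for all exponents in the range below, apart from one line.

\begin{Corollary}
Fix $D>2$, a sufficiently large $\kappa$, and $0<a<b<1-1/D$. Then $\GapLocalDist_{D,\kappa}^{a,b}$ is solvable in polynomial time if $b>(D-1)a$, and is $\NP$-hard if $b<(D-1)a$.
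\end{Corollary}

\begin{proof}
In the first case, fix a rational $a'\ge a$ with $(D-1)a'<b$, and answer YES when $\hat d\le n^{a'}$. This accepts every YES instance. For large $n$ it accepts no NO instance, since acceptance implies $d=O(n^{(D-1)a'})$.

In the second case, choose a rational $0<\vartheta\le1$ and a small $\epsilon>0$ with $\vartheta(1/D+\epsilon)<a$ and $\vartheta(1-1/D-\epsilon)>b$. Pad the codes of Theorem \ref{thm:hard} to $\lceil n^{1/\vartheta}\rceil$ qubits. Give each new qubit its own single-qubit check, and place the new qubits along an unused lattice line. This preserves the distance and increases $\kappa$ by at most an absolute constant.
\end{proof}

For $D=3$ the dividing line is $a=b/2$. Unless $\PP=\NP$, the square root of the true distance is thus the best lower bound that a polynomial-time algorithm can guarantee, up to an arbitrarily small change in the exponent.

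The barrier considered in \cite{GJS} concerns additive gaps. For local codes with $D>2$, Theorem \ref{thm:hard} gives hardness with every additive exponent below $1-1/D$, and so passes $\sqrt n$. No exponent above $1-1/D$ is possible, by Lemma \ref{lem:thin}. As $D$ decreases to $2$ the threshold tends to $1/2$, and at $D=2$ the exact problem is easy.

\subsection{Bivariate bicycle codes}

A connected abelian two-block code with checks of weight $w$ is local on a quotient of $\ZZ^{w-2}$ \cite{AGRSZ}. The bivariate bicycle codes of check weight six therefore fall under the case $D=4$. Theorem \ref{thm:exact} computes their distance in time $2^{O(d^{2/3}\log(d+1))}\operatorname{poly}(n)$, which is at most $2^{O(\sqrt n\log n)}$. Our hard instances are not translation invariant, so better algorithms may exist for this family.

\subsection{Can the planar algorithm be extended?}

Commutativity of the checks is essential. Bravyi \cite{Bra} associates to any binary $m\times m$ matrix a subsystem code on $O(m^2)$ qubits with local gauge generators in the plane. Its distance is the smaller of the distances of the row space and the column space. If $G$ is a full-rank generator matrix of $C$, then both of these spaces for $G^TG$ equal $C$. By Fact \ref{fact:HS}, the distance of two-dimensional subsystem codes is $\NP$-hard to approximate within $n^{1/2-\epsilon}$.

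For stabilizer codes, two questions remain. The degree of the polynomial in Theorem \ref{thm:exact} grows with $\kappa$, and we make no claim that the algorithm is practical as written. Is there an algorithm whose degree is independent of $\kappa$? Our proof also uses quadratic volume growth. Does the problem remain tractable for codes that are local on an arbitrary planar graph of bounded degree?

\appendix
\section{Appendix}
\subsection{Separators and treewidth}

\begin{Fact}[Dvo\v r\'ak and Norin \cite{DN}]\label{fact:DN}
Let $a\ge1$. Suppose that from every induced subgraph of a graph one can delete at most $a$ vertices so that each remaining component has at most half the vertices of that subgraph. Then the graph has treewidth $O(a)$, with an absolute implied constant.
\end{Fact}

The result is stated in \cite{DN} for separations with at most two thirds of the vertices strictly on either side. Components of at most half the size can always be grouped into such a separation.

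\subsection{Testing tensor codes}

Let $E\subseteq F^M$ be a linear code over a finite field, with distance greater than $M/2$. Relative distance means Hamming distance divided by length.

\begin{Fact}[Viderman \cite{Vid}]\label{fact:Vid}
For each $j\ge3$ there is $\alpha_j>0$, independent of $F$, $M$ and $E$, with the following property. Let $u\in(F^M)^{\otimes j}$ have relative distance $\varrho$ from $E^{\otimes j}$. Then the restriction of $u$ to a uniformly random axis-parallel hyperplane has expected relative distance at least $\alpha_j\varrho$ from $E^{\otimes(j-1)}$.
\end{Fact}

Call an axis-parallel line \emph{bad} for $u$ if the restriction of $u$ to it is not in $E$.

\begin{Lemma}\label{lem:test}
Let $j\ge2$. An array $u\in(F^M)^{\otimes j}$ with $N$ bad lines is within Hamming distance $O_j(MN)$ of $E^{\otimes j}$.
\end{Lemma}

\begin{proof}
Let $\varphi=N/(jM^{j-1})$ be the fraction of bad lines. It suffices to show that the relative distance is $O_j(\varphi)$.

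Let $j=2$. We may assume $\varphi<1/4$, so that there are fewer than $M/2$ bad lines. Delete them. The remaining array lies in the tensor product of two punctured copies of $E$, so it extends to a word of $E\otimes E$. This word differs from $u$ in at most $MN$ entries.

For $j\ge3$, apply the induction hypothesis in each hyperplane and use Fact \ref{fact:Vid}. The average fraction of bad lines in a random hyperplane is $\varphi$.
\end{proof}

\begin{thebibliography}{BBKK18}
\bibitem[AGR+25]{AGRSZ} F. Arnault, P. Gaborit, W. Rozendaal, N. Saussay and G. Z\'emor. A variant of the Bravyi--Terhal bound for arbitrary boundary conditions. arXiv:2502.04995.
\bibitem[BBKK18]{BBKK} M. de Berg, H. Bodlaender, S. Kisfaludi-Bak and S. Kolay. An ETH-tight exact algorithm for Euclidean TSP. FOCS 2018.
\bibitem[BH14]{BH} S. Bravyi and M. Hastings. Homological product codes. STOC 2014.
\bibitem[BPT10]{BPT} S. Bravyi, D. Poulin and B. Terhal. Tradeoffs for reliable quantum information storage in 2D systems. \emph{Phys. Rev. Lett.} 104, 2010.
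\bibitem[Bra11]{Bra} S. Bravyi. Subsystem codes with spatially local generators. \emph{Phys. Rev. A} 83, 2011.
\bibitem[Bre18]{Bre} N. Breuckmann. \emph{Homological quantum codes beyond the toric code}. PhD thesis. arXiv:1802.01520.
\bibitem[BT09]{BT} S. Bravyi and B. Terhal. A no-go theorem for a two-dimensional self-correcting quantum memory based on stabilizer codes. \emph{New J. Phys.} 11, 2009.
\bibitem[DKP17]{DKP} I. Dumer, A. Kovalev and L. Pryadko. Distance verification for classical and quantum LDPC codes. arXiv:1611.07164.
\bibitem[DN19]{DN} Z. Dvo\v r\'ak and S. Norin. Treewidth of graphs with balanced separations. \emph{J. Combin. Theory Ser. B} 137, 2019.
\bibitem[DW71]{DW} S. Dreyfus and R. Wagner. The Steiner problem in graphs. \emph{Networks} 1, 1971.
\bibitem[GG24]{GG} L. Golowich and V. Guruswami. Quantum LDPC codes of almost linear distance via homological products. arXiv:2411.03646.
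\bibitem[GJS25]{GJS} E. Grigorescu, V. Jha and E. Samperton. On the hardness of approximating minimum distances of quantum codes. arXiv:2509.21469.
\bibitem[GKL03]{GKL} A. Gupta, R. Krauthgamer and J. Lee. Bounded geometries, fractals, and low-distortion embeddings. FOCS 2003.
\bibitem[GWK26]{GWK} S. Gu, L. Wang and A. Kubica. The color code, the surface code, and the transversal CNOT: NP-hardness of minimum-weight decoding. arXiv:2603.22064.
\bibitem[HS26]{HS} I. Hair and A. Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869.
\bibitem[Kap26]{Kap} U. Kapshikar. Hardness of approximating quantum code distance beyond $\sqrt N$. arXiv:2609.33956.
\bibitem[KK23]{KK} U. Kapshikar and S. Kundu. On the hardness of the minimum distance problem of quantum codes. arXiv:2203.04262.
\bibitem[LFL26]{LFL} Y. Lu, E. X. Fu and Z.-W. Liu. Intrinsic locality dimension of quantum codes. arXiv:2605.31441.
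\bibitem[LWH23]{LWH} T.-C. Lin, A. Wills and M.-H. Hsieh. Geometrically local quantum and classical codes from subdivision. arXiv:2309.16104.
\bibitem[Ost26]{Ost} R. Ostrovsky. Metric self-dual completion and optimal additive hardness for quantum and graph-state distance. arXiv:2609.22669.
\bibitem[Por23]{Por} E. Portnoy. Local quantum codes from subdivided manifolds. arXiv:2303.06755.
\bibitem[Vid15]{Vid} M. Viderman. A combination of testability and decodability by tensor products. \emph{Random Structures \& Algorithms} 46, 2015.
\bibitem[WB24]{WB} D. Williamson and N. Baspin. Layer codes. \emph{Nature Communications} 15, 2024.
\bibitem[WT26]{WT} M. Walters and M. Turner. Minimum weight decoding in the colour code is NP-hard. arXiv:2603.04234.
\bibitem[YB26]{YB} A. Yuan and N. Baspin. 4D and 5D layer codes through color routing. arXiv:2605.18961.
\bibitem[Yua26]{Yuan} A. Yuan. Optimal codes in $D\ge3$ dimensions. arXiv:2612.02151.
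\end{thebibliography}

\end{document}
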